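\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\im}{\mathrm{i}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{Pay Once for Gaussian Directions, Twice for the Rest:\\
The Active Rank Needed to Reproduce a Bayesian Prediction Region}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SCOPE \citep{moslemi2026} approximates a Bayesian prediction region by running
MCMC on a low-dimensional slice of the posterior and adding a projected
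variational draw. Its premise is that the region depends on few parameter
directions. We grant this premise exactly, with $k$ directions, and ask how
many directions must be sampled to recover the region of the full posterior.
If the posterior is non-Gaussian in $d$ directions, then $k+d$ always suffice,
and at most $k$ scalar root searches find a suitable slice. With at least $2k$
parameters, this is the exact worst-case count for every posterior with
$d\le k$, and all other posteriors need at least $2k$. The two terms do not
merge when the non-Gaussian directions are the relevant ones. In that case we
determine all exact slices: generically they have dimension at least $2k$, and
one direction fewer can leave a total-variation error arbitrarily close to
one. For Gaussian posteriors, the minimum is the rank of the variational
covariance error on the relevant directions, and we find the optimal error at
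every smaller rank. The directions that SCOPE selects are generally inexact
even for a Gaussian posterior, and can overstate a variance by a factor close
to the number of parameters.
\end{abstract}

\section{Introduction}

Sampling a full posterior is expensive, and much of the effort can go into
directions that barely affect the reported prediction. SCOPE
\citep{moslemi2026} uses gradients of nonconformity scores to locate the
directions that do. It runs Markov chain Monte Carlo (MCMC) on a slice of the
posterior chosen from those gradients, completes each state with a projected
draw from a variational (VI) Gaussian, and calibrates a level set of the
resulting predictive density. Its theory covers the local sensitivity captured
by the slice and the coverage of the region. It does not say when that region
is the one full MCMC would have produced.

Consider the most favourable case, in which predictions depend on only $k$
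linear combinations of the parameters. \emph{What is the smallest active rank
at which a completed slice reproduces the full-posterior region?}

The tempting answer, $k$, meets an obstacle. Restricting the posterior to a
slice removes variance from the $k$ relevant quantities, and the completion
adds variance to them. Removing none requires one set of $k$ directions, and
adding none generally requires a different set. A smaller slice can be exact
only if the two errors cancel. We show that they can always be made to cancel
in Gaussian directions, and that they cannot cancel in the directions where
the posterior is non-Gaussian.

The paper makes three contributions.
\begin{enumerate}
\item \textbf{A rank law.} For a posterior with $d$ non-Gaussian directions,
the worst-case rank lies between $k+\min(k,d)$ and $k+d$
(Theorem~\ref{thm:main}). This identifies the posteriors that can be handled
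at each rank below $2k$.

\item \textbf{Optimal slices for Gaussian posteriors.} For every prediction
problem and completion, we find the least exact rank and the least error at
each smaller rank. Slices are as accurate as arbitrary covariance updates of
the same rank (Theorem~\ref{thm:gauss}).

\item \textbf{A doubling theorem.} When the non-Gaussian and relevant
directions coincide, a slice is exact if and only if it contains both sets of
$k$ directions. The minimax total-variation error jumps from zero to one below
that rank (Theorem~\ref{thm:double}).
\end{enumerate}

\section{Related Work}

\paragraph{Slices without completion.}
Subspace inference samples a posterior restricted to an affine span
\citep{izmailov2020}. For the Laplace approximation, \citet{faller2026} find
the slice whose predictive covariance is closest to the full one; at rank $k$
it is exact. This is the slice SCOPE selects when it keeps every score
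direction. Their setting has a Gaussian posterior and no completion, so only
one of our two errors appears.

\paragraph{Gaussian complements and goal-oriented reduction.}
Likelihood-informed methods combine a projected likelihood with a prior
complement \citep{cui2014}, and \citet{zahm2022} certify the error of such
reductions for the whole posterior. In linear--Gaussian problems,
\citet{spantini2015} find the best low-rank update of the prior covariance and
realise it by a projected likelihood; \citet{carere2024} treat Hilbert spaces.
The closest result to Theorem~\ref{thm:gauss} is that of \citet{spantini2017},
who find the best negative low-rank update for the covariance of a linear
quantity of interest. \citet{plummer2026} relates their theory to
decision-based approximation. Our error formula extends theirs to updates of
either sign. The substantive new point is that a completed slice of the same
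rank attains it, although choosing a slice leaves no freedom to choose the
update within it.

\paragraph{Tools.}
Our non-Gaussian dimension comes from the density model of non-Gaussian
component analysis \citep{blanchard2006}. The construction of slices uses
polynomial null vectors of singular matrix pencils \citep{gantmacher1959}.
The doubling theorem uses a Doob transform, and rests on the same mechanism by
which linear filters forget their initial law \citep{ocone1996}. We prove the
forms we need.

\section{Problem Setup}

Fix the training data and move the anchor to the origin. Throughout, the
posterior density $\pi$ on $\R^D$ is continuous, positive, and bounded by a
multiple of a Gaussian density. This holds for a Gaussian prior and any
bounded, positive, continuous likelihood. Write $\varphi_C$ for the density of
$\N(0,C)$ and $\spn$ for column span.

\paragraph{Completed slices.}
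For a subspace $E$ with basis matrix $B$, and for $S\succ0$, put
\[
S_E=B(B^\top S^{-1}B)^{-1}B^\top ,
\]
with $S_{\{0\}}=0$. This is the covariance of $\N(0,S)$ restricted to $E$. Let
$\pi_E$ be the normalised restriction of $\pi$ to $E$. Given a completion
covariance $\Sigma\succ0$, a \emph{completed draw} is
\begin{equation}
\theta_E+\delta,\qquad \theta_E\sim\pi_E,\quad
\delta\sim\N(0,\Sigma-\Sigma_E)\ \text{ independently}.
\label{eq:draw}
\end{equation}
When $\Sigma$ is the VI covariance, this is the law that SCOPE samples before
applying its energy guard. The \emph{active rank} is $\dim E$.

\paragraph{Score directions and exactness.}
Suppose predictions depend on $\theta$ only through $t=G^\top\theta$, where
$G\in\R^{D\times k}$ has rank $k\ge1$. All score gradients then lie in
$\spn G$. Let $p$ be the law of $t$ under $\pi$, and $p_E$ its law under
\eqref{eq:draw}. We call $E$ \emph{exact} if $p_E=p$, and write
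$r(\pi,G,\Sigma)$ for the least dimension of an exact subspace.

An exact slice gives the same predictive density as the full posterior, and
therefore the same calibrated region. One might hope that recalibration lets
an inexact slice do so too. It does not, already in linear regression.

\begin{proposition}[One region determines the law]
\label{prop:region}
Let $y\mid u,\theta\sim\N(u^\top G^\top\theta,1)$, with inputs $u$ ranging over
a neighbourhood of $0\in\R^k$. Fix a density level at which the full-posterior
region for $u=0$ is $[-y_0,y_0]$, where $y_0>0$ lies outside the countable set
of zeros of the probabilists' Hermite polynomials. Some density level of the
completed predictive gives the same region at all these inputs if and only if
$E$ is exact.
\end{proposition}

\paragraph{Non-Gaussian dimension.}
Let $d(\pi)$ be the least $d$ for which
\begin{equation}
\pi(\theta)=f(L^\top\theta)\,\varphi_C(\theta),\qquad
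L\in\R^{D\times d}\text{ of rank }d,\quad C\succ0,
\label{eq:ng}
\end{equation}
for some function $f$. Every posterior has this form with $d=D$, and
$d(\pi)=0$ means that $\pi$ is a Gaussian centred at the anchor. We use the
same notation for other densities and for random vectors that have them.

\section{The Active Rank}

We first reduce exactness to a matrix equation and solve it
(Sections~\ref{sec:balance} and~\ref{sec:where}). Section~\ref{sec:count} gives
the worst-case rank. Sections~\ref{sec:one} and~\ref{sec:two} treat individual
problems. Proofs are in Appendix~\ref{app:proofs}.

\subsection{What Must Cancel: Lost and Added Variance}
\label{sec:balance}

\begin{proposition}[Balance condition]
\label{prop:balance}
Suppose $\pi$ has the form \eqref{eq:ng} and $E\supseteq\spn(CL)$. Then $E$ is
exact if and only if
\begin{equation}
\underbrace{G^\top(C-C_E)G}_{\text{lost by slicing}}
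=\underbrace{G^\top(\Sigma-\Sigma_E)G}_{\text{added by completion}}.
\label{eq:balance}
\end{equation}
The left side vanishes exactly when $E\supseteq\spn(CG)$, and the right side
exactly when $E\supseteq\spn(\Sigma G)$.
\end{proposition}

Take a Gaussian posterior with curvature metric $C^{-1}$, and suppose the
weighted guide gradients span $\spn G$. If SCOPE keeps all $k$ score
directions, it selects $E=\spn(CG)$. Nothing is lost, so the whole right side
of \eqref{eq:balance} is excess covariance. This slice is exact only in the
special case $\spn(CG)=\spn(\Sigma G)$.

\subsection{Where to Sample: Balanced Slices}
\label{sec:where}

Both sides of \eqref{eq:balance} vanish on $\spn(CL,CG,\Sigma G)$, which has
dimension at most $2k+d$. We shrink this subspace while preserving
\[
\Delta(E)=G^\top(C_E-\Sigma_E)G .
\]
In this notation, \eqref{eq:balance} reads $\Delta(E)=\Delta(\R^D)$.

\begin{proposition}[Deflation]
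\label{prop:deflate}
Let $C,\Sigma\succ0$ and let $E$ be any subspace.
\begin{enumerate}
\item[(a)] For every subspace $T\subseteq E$, there is $E'$ with
$T\subseteq E'\subseteq E$, $\Delta(E')=\Delta(E)$ and
$\dim E'\le k+\dim T$.
\item[(b)] There is $E'\subseteq E$ with $\Delta(E')=\Delta(E)$ and
$\dim E'=\rank\Delta(E)$.
\end{enumerate}
\end{proposition}

The proof is an algorithm. Each step finds $\tau>0$ and a nonzero
$n\in E\cap T^\perp$ with
\begin{equation}
G^\top(C_E-\tau\Sigma_E)n=0,\qquad
n^\top C_En=\tau^2\,n^\top\Sigma_En,
\label{eq:step}
\end{equation}
and replaces $E$ by $E\cap n^\perp$. The first equation is linear in $n$, and
the second then becomes a scalar equation in $\tau$. Starting from
$\spn(CL,CG,\Sigma G)$ with $T=\spn(CL)$, at most $k$ steps give an exact slice
of rank at most $k+d$. The same slice works for every $f$.

\subsection{How Many Directions to Sample}
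\label{sec:count}

Let $r_k(\pi)$ be the maximum of $r(\pi,G,\Sigma)$ over all rank-$k$ matrices
$G$ and all $\Sigma\succ0$.

\begin{theorem}[Rank law]
\label{thm:main}
Let $D\ge2k$. Every posterior, with $d=d(\pi)$, satisfies
\[
k+\min(k,d)\ \le\ r_k(\pi)\ \le\ k+d .
\]
If $d\le D-k$, the lower bound holds even when $\Sigma$ must be diagonal.
In particular, for $k\le r<2k$, we have $r_k(\pi)\le r$ if and only if
$d(\pi)\le r-k$.
\end{theorem}

The lower bound holds for each posterior separately, and allows the slice to be
chosen with full knowledge of $\pi$, $G$ and $\Sigma$. At $r=k$, it says that
sampling one direction per score direction works for all problems and
completions only when the posterior is Gaussian.

\subsection{Gaussian Directions Cost at Most One}
\label{sec:one}

Let $\pi=\varphi_C$, so that $p$ and $p_E$ are centred Gaussians. Fix a loss
$\ell$ with $\ell(1)=0$ that is nonincreasing on $(0,1]$ and nondecreasing on
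$[1,\infty)$. Define $\mathcal L(E)=\sum_i\ell(\nu_i)$, where $\nu_i$ are the
eigenvalues of $\Cov(p)^{-1}\Cov(p_E)$. Both Kullback--Leibler divergences
between $p$ and $p_E$ have this form.

\begin{theorem}[Optimal Gaussian slices]
\label{thm:gauss}
For $\pi=\varphi_C$ and every $G$ and $\Sigma$,
\[
r(\pi,G,\Sigma)=\rank\{G^\top(C-\Sigma)G\}.
\]
Let $\mu_1,\dots,\mu_k$ be the eigenvalues of $(G^\top CG)^{-1}G^\top\Sigma G$.
For $0\le r\le k$, the minimum of $\mathcal L(E)$ over $\dim E\le r$ is the sum
of the $k-r$ smallest of $\ell(\mu_1),\dots,\ell(\mu_k)$.
\end{theorem}

Thus each active direction can repair one error of the variational fit
completely, without disturbing the others. The required rank is set by where
that fit is wrong, which the spectrum of score sensitivities does not measure.

\subsection{Non-Gaussian Directions Cost Two}
\label{sec:two}

Now let $L=G$. This looks ideal for subspace MCMC, because everything
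non-Gaussian lies in the directions that matter.

\begin{theorem}[Doubling]
\label{thm:double}
Fix $C$, $\Sigma$ and $G$, and put $E_0=\spn(CG,\Sigma G)$. Consider posteriors
$\pi(\theta)=f(G^\top\theta)\varphi_C(\theta)$.
\begin{enumerate}
\item[(a)] Every $E\supseteq E_0$ is exact. If $d(p)=k$, no other subspace is
exact.
\item[(b)] For every $\varepsilon>0$, there is such a posterior for which
$\mathrm{TV}(p_E,p)\ge1-\varepsilon$ for all $E$ with $\dim E<\dim E_0$.
\end{enumerate}
\end{theorem}

When $D\ge2k$, the space $E_0$ generically has dimension $2k$. The reason for
(a) is that slicing multiplies $p$ by a Gaussian factor, and completion then
convolves it with a Gaussian. Together they form one step of a linear filter,
and a law fixed by that step must be Gaussian wherever the step acts.

The theorem holds for every $\Sigma$, including the fitted VI covariance. It
also shows that the count $k+d$ does not depend on choosing an extreme
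completion.

\begin{corollary}[Typical completions]
\label{cor:generic}
Let $d=d(\pi)\le k$ and $D\ge k+d$. For Lebesgue-almost every $\Sigma\succ0$,
some $G$ of rank $k$ has $r(\pi,G,\Sigma)=k+d$.
\end{corollary}

\section{Examples}

\subsection{The Most Sensitive Direction Can Achieve Nothing}

Let $\pi$ be the centred Gaussian with precision
$H=(1-\rho)I+\rho\mathbf 1\mathbf 1^\top$, where $0<\rho<1$. The mean-field VI
covariance is $\Sigma=\diag(H)^{-1}=I$. Take $k=1$ and $G=He_1$. SCOPE selects
$E=\spn(e_1)$, which captures all of the score sensitivity. But
$C_E=\Sigma_E=e_1e_1^\top$, so the completed law is just the VI Gaussian.
It gives $t$ variance $1+(D-1)\rho^2$, whereas the posterior variance is $1$.
By Theorem~\ref{thm:gauss}, a different slice of rank one is exact.

\subsection{Gaussian Nuisance Parameters May All Have to Be Sampled}

Let $\theta=(t,s)\in\R^k\times\R^k$, where $d(t)=k$ and $s\mid t\sim\N(t,I)$.
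Predictions use only $t$. Here $\spn(CG)=\{s=t\}$, and
$\spn(\Sigma G)=\{s=0\}$ for every diagonal $\Sigma$. By
Theorem~\ref{thm:double}, the only exact slice is the whole space, whatever
mean-field fit is used.

\subsection{A Large Non-Gaussian Dimension Does Not Determine the Rank}

\begin{proposition}[Two Gaussian mixtures]
\label{prop:mix}
\leavevmode
\begin{enumerate}
\item[(a)] Let $P_T$ be an orthogonal projector of rank $d\ge1$, and let
$\pi=\frac12\varphi_I+\frac12\varphi_{I+P_T}$. Then $d(\pi)=d$ and
$r_k(\pi)=\min(D,k+d)$.
\item[(b)] Let $D=2m\ge4k$ and $\pi=\frac12\varphi_{C_1}+\frac12\varphi_{C_2}$,
with $C_1=\diag(I_m,2I_m)$ and $C_2=\diag(2I_m,I_m)$. Then $d(\pi)=D$, but
$r_k(\pi)\le4k$.
\end{enumerate}
\end{proposition}

By (a), the upper bound in Theorem~\ref{thm:main} is attained whenever
$k+d\le D$. By (b), the lower bound cannot keep growing with $d$.

\section{Discussion and Conclusion}

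A region that depends on $k$ directions is not in general recovered by sampling
$k$ directions. The count is $k+d$ when $d\le k$, and the non-Gaussian
directions are paid for separately even if they are also the relevant ones.

The proofs locate the source of this double payment in the metric used to
project the variational draw. Suppose the draw is instead projected onto the
$C^{-1}$-orthogonal complement of $E$. For $E\supseteq\spn(CG)$, that complement
lies in $\ker G^\top$, so the completion adds nothing to $t$ and $\spn(CL,CG)$
is exact. The proof of Theorem~\ref{thm:double}(a) applies to any independent
centred Gaussian completion. In its setting, with $d(p)=k$, this is therefore
the only projector with kernel $E$ that permits exactness at rank $k$. One can
thus balance the slice, enlarge it, or change the projector.

Our analysis concerns the sampling law \eqref{eq:draw}. It leaves out Monte
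Carlo error and the energy guard, assumes that predictions depend on exactly
$k$ directions, and uses the matrices $C$ and $L$ as inputs. For $d>k$ we have
bounds and examples, but no formula for every posterior. The least rank that
admits posteriors of arbitrarily large non-Gaussian dimension lies between
$2k$ and $4k$, and determining it remains open.

\begin{thebibliography}{99}
\bibitem[Blanchard et al.(2006)]{blanchard2006}
G.~Blanchard, M.~Kawanabe, M.~Sugiyama, V.~Spokoiny and K.-R.~M\"uller.
In search of non-Gaussian components of a high-dimensional distribution.
\emph{Journal of Machine Learning Research}, 7, 2006.

\bibitem[Carere and Lie(2024)]{carere2024}
G.~Carere and H.~C.~Lie. Optimal low-rank posterior covariance approximation in
linear Gaussian inverse problems on Hilbert spaces. arXiv:2411.01112, 2024.

\bibitem[Cui et al.(2014)]{cui2014}
T.~Cui, J.~Martin, Y.~Marzouk, A.~Solonen and A.~Spantini.
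Likelihood-informed dimension reduction for nonlinear inverse problems.
\emph{Inverse Problems}, 30, 2014.

\bibitem[Faller and Martin(2026)]{faller2026}
J.~Faller and J.~Martin. Low rank based subspace inference for the Laplace
approximation of Bayesian neural networks. \emph{AISTATS}, 2026.
arXiv:2502.02345.

\bibitem[Gantmacher(1959)]{gantmacher1959}
F.~R.~Gantmacher. \emph{The Theory of Matrices}, volume~2. Chelsea, 1959.

\bibitem[Izmailov et al.(2020)]{izmailov2020}
P.~Izmailov, W.~J.~Maddox, P.~Kirichenko, T.~Garipov, D.~Vetrov and
A.~G.~Wilson. Subspace inference for Bayesian deep learning.
\emph{Uncertainty in Artificial Intelligence}, PMLR 115, 2020.

\bibitem[Moslemi et al.(2026)]{moslemi2026}
Z.~Moslemi, Z.~Liang and B.~Shahbaba. SCOPE before you sample: Conformal scores
guide posterior exploration for fast and calibrated Bayesian predictive
inference. arXiv:2610.17146, 2026.

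\bibitem[Ocone and Pardoux(1996)]{ocone1996}
D.~Ocone and E.~Pardoux. Asymptotic stability of the optimal filter with
respect to its initial condition.
\emph{SIAM Journal on Control and Optimization}, 34, 1996.

\bibitem[Plummer(2026)]{plummer2026}
S.~Plummer. Decision-sufficient posterior approximation.
arXiv:2610.11038, 2026.

\bibitem[Spantini et al.(2015)]{spantini2015}
A.~Spantini, A.~Solonen, T.~Cui, J.~Martin, L.~Tenorio and Y.~Marzouk.
Optimal low-rank approximations of Bayesian linear inverse problems.
\emph{SIAM Journal on Scientific Computing}, 37, 2015.

\bibitem[Spantini et al.(2017)]{spantini2017}
A.~Spantini, T.~Cui, K.~Willcox, L.~Tenorio and Y.~Marzouk.
Goal-oriented optimal approximations of Bayesian linear inverse problems.
\emph{SIAM Journal on Scientific Computing}, 39, 2017.

\bibitem[Zahm et al.(2022)]{zahm2022}
O.~Zahm, T.~Cui, K.~Law, A.~Spantini and Y.~Marzouk.
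Certified dimension reduction in nonlinear Bayesian inverse problems.
\emph{Mathematics of Computation}, 91, 2022.
\end{thebibliography}

\appendix
\section{Proofs}
\label{app:proofs}

We use two elementary facts about $S\succ0$. First, $g^\top(S-S_E)g$ is the
squared distance from $Sg$ to $E$ in the $S^{-1}$ metric. Hence $S_E$ increases
with $E$, and
\begin{equation}
G^\top(S-S_E)G=0\quad\Longleftrightarrow\quad\spn(SG)\subseteq E .
\label{eq:zero}
\end{equation}
Second, for $n\notin E^\perp$, conditioning $\N(0,S_E)$ on $n^\top\theta=0$
gives
\begin{equation}
S_{E\cap n^\perp}=S_E-\frac{S_Enn^\top S_E}{n^\top S_En}.
\label{eq:cond}
\end{equation}
Exactness and non-Gaussian dimension are preserved by invertible linear changes
of coordinates. The Gaussian bound on $\pi$ makes all moment generating
functions below finite everywhere.

\subsection{Proof of Proposition~\ref{prop:region}}

An exact slice gives the same predictive density, so it remains to prove the
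converse. Let $\varphi$ be the standard normal density. Both predictive
densities have the form $\E\varphi(y-u^\top t)$, with $t\sim p$ or $t\sim p_E$.
At $u=0$ both equal $\varphi$, so both density levels must be $\varphi(y_0)$.

Suppose $p_E\ne p$. Moments determine these laws, so for some $v$ there is a
first order $j\ge1$ at which the two moments of $v^\top t$ differ, say by
$c\ne0$. All derivatives of $\varphi$ are bounded. By Taylor's theorem, the two
predictive densities at $u=\epsilon v$ therefore differ by
\[
\frac{c\,\epsilon^j}{j!}\mathrm{He}_j(y)\varphi(y)+O(\epsilon^{j+1}),
\]
uniformly in $y$. Let $y_\epsilon$ be the largest point of the common region at
this input. Both densities converge uniformly to $\varphi$, so
$y_\epsilon\to y_0$. By continuity, both equal $\varphi(y_0)$ at $y_\epsilon$.
Dividing the display by $\epsilon^j$ and letting $\epsilon\to0$ gives
$\mathrm{He}_j(y_0)=0$, a contradiction.\hfill$\square$

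\subsection{Proof of Proposition~\ref{prop:balance}}

Put $T=\spn(CL)$. In the $C^{-1}$ metric, split $\R^D$ orthogonally into $T$,
the complement of $T$ in $E$, and the complement of $E$. Under $\N(0,C)$ the
three components are independent, with covariances $C_T$, $C_E-C_T$ and
$C-C_E$. The map $L^\top$ annihilates the last two. Multiplication by
$f(L^\top\theta)$ thus changes only the law of the first component, which we
call $\eta$. Restriction to $E$ sets the third component to zero. A posterior
draw and a completed draw are consequently distributed as
\begin{equation}
\eta+\N(0,C-C_T)\qquad\text{and}\qquad
\eta+\N(0,C_E-C_T+\Sigma-\Sigma_E),
\label{eq:decomp}
\end{equation}
with the Gaussian terms independent of $\eta$. If \eqref{eq:balance} holds,
their images under $G^\top$ have the same law. Otherwise the images have
different covariances. The last assertion is
\eqref{eq:zero}.\hfill$\square$

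\subsection{Proof of Proposition~\ref{prop:deflate}}

Suppose $\tau>0$ and $n\in E\setminus\{0\}$ satisfy \eqref{eq:step}. Then
\[
\frac{G^\top C_Enn^\top C_EG}{n^\top C_En}
=\frac{\tau^2\,G^\top\Sigma_Enn^\top\Sigma_EG}{\tau^2\,n^\top\Sigma_En},
\]
so \eqref{eq:cond} gives $\Delta(E\cap n^\perp)=\Delta(E)$.

We claim that such a pair exists, with $n\in E\cap T^\perp$, whenever
\begin{equation}
\dim E-\dim T>\dim(G^\top E).
\label{eq:room}
\end{equation}
The map $G^\top(C_E-\tau\Sigma_E)$ sends $E\cap T^\perp$ into $G^\top E$. By
\eqref{eq:room}, the first equation of \eqref{eq:step} is a homogeneous linear
system with more unknowns than equations. It has a nonzero solution over the
field of rational functions in $\tau$. Clear denominators and divide by the
greatest common divisor of the entries. This yields a polynomial solution
$n(\tau)$ that is nonzero at every real $\tau$. Both $C_E$ and $\Sigma_E$ are
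positive definite on $E$, so
\[
\tau\longmapsto\frac{n(\tau)^\top C_En(\tau)}{n(\tau)^\top\Sigma_En(\tau)}
\]
is continuous and lies between two positive constants. By the intermediate
value theorem it equals $\tau^2$ for some $\tau>0$. This proves the claim.

For (a), condition \eqref{eq:room} holds as long as $\dim E>k+\dim T$. Each step
lowers the dimension by one and keeps $T$ inside the subspace.

For (b), note that $\rank\Delta(E)\le\dim E$ always holds. Suppose the
inequality is strict. If $G^\top$ is not injective on $E$, then
\eqref{eq:room} holds with $T=\{0\}$. If it is injective, then
$\rank(C_E-\Sigma_E)=\rank\Delta(E)<\dim E$. Some nonzero $n\in E$ then has
$C_En=\Sigma_En$, which gives \eqref{eq:step} with $\tau=1$. In either case we
can remove one dimension, and we repeat until equality holds.\hfill$\square$

\subsection{Cumulants and the Non-Gaussian Dimension}

For a random vector $X$ in $\R^D$, define
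\[
h_X(\xi)=\log\E e^{\xi^\top X}-\tfrac12\xi^\top\Cov(X)\xi,\qquad
T(X)=\spn\{\nabla h_X(\xi):\xi\in\R^D\}.
\]
The function $h_X$ is invariant under translations by $T(X)^\perp$, and
$h_{G^\top X}(a)=h_X(Ga)$.

\begin{lemma}
\label{lem:cum}
\leavevmode
\begin{enumerate}
\item[(a)] Suppose $X=\eta+\gamma$, where $\eta$ takes values in a subspace $U$
and $\gamma$ is an independent centred Gaussian. Then $h_X=h_\eta$ and
$T(X)\subseteq U$.
\item[(b)] If $X$ has a density, then $d(X)=\dim T(X)$.
\item[(c)] If $X$ has a density and $m\le D$, some $G\in\R^{D\times m}$ of rank
$m$ has $d(G^\top X)\ge\min\{m,d(X)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $h$ is additive over independent summands, and $h_\gamma=0$.
The gradient $\nabla h_\eta(\xi)$ is a tilted mean of $\eta$ minus
$\Cov(\eta)\xi$, and both lie in $U$.

(b) The first decomposition in \eqref{eq:decomp}, together with (a), gives
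$\dim T(X)\le d(X)$. Conversely, change coordinates so that $\Cov(X)=I$, and
let $P$ project orthogonally onto $T(X)$. The identity $h_X(\xi)=h_X(P\xi)$
reads
\[
\log\E e^{\xi^\top X}=\log\E e^{\xi^\top PX}+\tfrac12\|(I-P)\xi\|^2 .
\]
Thus $(I-P)X$ is standard Gaussian on $T(X)^\perp$ and independent of $PX$. The
density has the form $f(Px)\varphi_I(x)$, so $d(X)\le\dim T(X)$.

(c) We construct $\xi_1,\dots,\xi_j$, for each $j\le d(X)$, such that the matrix
$M_j=(\xi_a^\top\nabla h_X(\xi_b))_{a,b\le j}$ is invertible. Start from the
empty matrix, with determinant one. Given $M_j$ with $j<d(X)$, put
\[
U=\spn(\xi_1,\dots,\xi_j),\qquad
Y=\{\nabla h_X(\xi_1),\dots,\nabla h_X(\xi_j)\}^\perp .
\]
Invertibility gives $\R^D=U\oplus Y$. For $\xi_{j+1}=u+y$ with $u\in U$ and
$y\in Y$, row reduction gives
\[
\det M_{j+1}=\det M_j\cdot y^\top\nabla h_X(u+y).
\]
If this vanished for all $u$ and $y$, then $s\mapsto h_X(u+sy)$ would always be
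constant. We would have $T(X)\subseteq Y^\perp$ and hence $d(X)\le j$, a
contradiction. So the construction continues.

Take $j=\min\{m,d(X)\}$ and extend $\xi_1,\dots,\xi_j$ to the columns of a
rank-$m$ matrix $G$. The $j$ vectors $G^\top\nabla h_X(\xi_b)$ are linearly
independent and belong to $T(G^\top X)$. Now apply (b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Upper bound.}
By \eqref{eq:zero}, $E=\spn(CL,CG,\Sigma G)$ satisfies
$\Delta(E)=\Delta(\R^D)$. Apply Proposition~\ref{prop:deflate}(a) with
$T=\spn(CL)$, and then Proposition~\ref{prop:balance}. This gives
$r(\pi,G,\Sigma)\le k+d$, with no condition on $D$.

\paragraph{Choice of coordinates.}
Put $j=\min(k,d)$. By Lemma~\ref{lem:cum}(c), there are linear coordinates
$\theta=(x,s)\in\R^{D-k}\times\R^k$ with $d(x)\ge j$. If $d\le D-k$, we can use
the original coordinates, suitably ordered. Indeed, select $D-k$ of them whose
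coordinate projection $P$ is injective on $T(\theta)$. Their span and
$T(\theta)^\perp$ together span $\R^D$. Since $\nabla h_\theta$ is invariant
under translations by $T(\theta)^\perp$, it follows that $T(x)=PT(\theta)$, so
$d(x)=d$.

By Lemma~\ref{lem:cum}(c) again, choose $G_0$ of rank $k$ with
$d(G_0^\top x)\ge j$. For $\lambda=1,2,\ldots$, define
\[
G_\lambda^\top\theta=G_0^\top x+s/\lambda,\qquad
\Sigma_\lambda=\diag(I_{D-k},\lambda^4I_k),
\]
and let $G_\infty^\top\theta=G_0^\top x$. Let $E_\lambda$ be an exact subspace
of least dimension for $(G_\lambda,\Sigma_\lambda)$.

\paragraph{The completion forces $k$ directions.}
Let $W_\lambda$ be the covariance that the completion adds to
$G_\lambda^\top\theta$. Exactness gives
$W_\lambda\preceq\Cov_\pi(G_\lambda^\top\theta)$, so $\tr W_\lambda\le M$ for a
constant $M$. Take any unit vector $n=(n_x,n_s)$ orthogonal to $E_\lambda$.
Since $E_\lambda\subseteq n^\perp$, monotonicity and \eqref{eq:cond} give
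\[
M\ge\tr W_\lambda\ge
\frac{\|G_\lambda^\top\Sigma_\lambda n\|^2}{n^\top\Sigma_\lambda n}
\ge\frac{\|G_0^\top n_x+\lambda^3n_s\|^2}{\lambda^4}.
\]
Hence $\|n_s\|\le\sqrt M/\lambda+\|G_0\|/\lambda^3$. Pass to a subsequence on
which $\dim E_\lambda$ is constant, $E_\lambda\to E$ and $W_\lambda\to W$.
Every vector orthogonal to $E$ has $n_s=0$. Thus $E$ contains the
$k$-dimensional space $\{x=0\}$, which $G_\infty^\top$ annihilates.

\paragraph{Non-Gaussianity forces $j$ more.}
Choose convergent orthonormal bases of the $E_\lambda$. Continuity, positivity
and the Gaussian bound on $\pi$ imply, by dominated convergence, that
$\pi_{E_\lambda}\to\pi_E$ weakly. Passing to the limit in the exactness
identity shows that the posterior law of $G_0^\top x$ is the law of
$G_\infty^\top\theta_E+\N(0,W)$, with independent summands. By
Lemma~\ref{lem:cum}(a,b), $\dim(G_\infty^\top E)\ge j$. Rank--nullity now gives
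$\dim E\ge k+j$, and therefore $r_k(\pi)\ge k+j$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:gauss}}

Here $\Cov(p_E)=G^\top\Sigma G+\Delta(E)$ and $\rank\Delta(E)\le\dim E$. An exact
subspace therefore has dimension at least $\rank\Delta(\R^D)$.
Proposition~\ref{prop:deflate}(b), applied to $\R^D$, attains this value.

For the second assertion, change the basis $g_1,\dots,g_k$ of $\spn G$ so that
$G^\top CG=I$ and $G^\top\Sigma G=\diag(\mu)$. Order the $\mu_i$ and the $\nu_i$
decreasingly. Suppose $\Delta(E)$ has $r_+$ positive and $r_-$ negative
eigenvalues, where $r_++r_-\le r$. Weyl's inequalities give
\[
\nu_{i-r_-}\ge\mu_i\quad(i>r_-),\qquad
\nu_{i+r_+}\le\mu_i\quad(i\le k-r_+).
\]
Use the first inequality when $\mu_i>1$ and the second when $\mu_i<1$. This
matches all but at most $r$ of the $\mu_i\ne1$ with distinct indices of $\nu$
whose losses are at least as large. The lower bound follows.

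To attain it, let $J$ index the $r$ largest losses, and put
$E=\{\theta:g_i^\top\theta=0\text{ for }i\notin J\}$. The variables
$g_i^\top\theta$ are independent under both $\N(0,C)$ and $\N(0,\Sigma)$. Hence
$\Delta(E)$ is diagonal, with entries $1-\mu_i$ on $J$ and zero elsewhere.
Proposition~\ref{prop:deflate}(b) gives a subspace of dimension at most $r$ with
the same $\Delta$. Its loss is $\sum_{i\notin J}\ell(\mu_i)$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:double}}

Normalise $G^\top CG=I$, so that $p=f\varphi_I$. Put $A=G^\top C_EG\preceq I$ and
$W=G^\top(\Sigma-\Sigma_E)G$. By \eqref{eq:zero}, $E\supseteq E_0$ if and only if
$A=I$ and $W=0$. On the slice, $t$ has the law $\N(0,A)$ reweighted by $f$. If
$A$ is invertible, this gives
\begin{equation}
p_E=\bigl\{Z^{-1}e^{-t^\top Rt/2}\,p(t)\bigr\}*\N(0,W),
\qquad R=A^{-1}-I\succeq0,
\label{eq:filter}
\end{equation}
where $Z$ is a normalising constant.

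\paragraph{Proof of (a).}
Sufficiency follows from Proposition~\ref{prop:balance}. For necessity, suppose
$p_E=p$ and $d(p)=k$. Lemma~\ref{lem:cum}(a,b) gives $G^\top E=\R^k$, so $A$ is
invertible and \eqref{eq:filter} applies. We must show that $R=W=0$.

There are linear coordinates for $t$ in which the covariance $W$ and the
quadratic form $R$ are both diagonal. To find them, first write $t=(t',t'')$
with $W=\diag(I,0)$. Since $R\succeq0$, completing the square removes its cross
terms by a substitution $t'\mapsto t'+Mt''$, which preserves $W$. Then rotate
each block. Denote the resulting diagonal entries by $R_i$ and $W_i$, and let
$I_0=\{i:W_i=0\}$.

For $i\in I_0$ put $a_i=0$. For $i\notin I_0$, let $a_i\ge0$ solve
$a_i^2W_i/(1+a_iW_i)=R_i$. Put $\rho_i=(1+a_iW_i)^{-1}$ for all $i$. For
$i\notin I_0$ we have $R_i+a_i\rho_i=a_i$, and Gaussian integration over
$\zeta\sim\N(0,W_i)$ gives
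\begin{equation}
e^{-R_ix^2/2}\,\E e^{-a_i(x+\zeta)^2/2+\im\xi(x+\zeta)}
=\sqrt{\rho_i}\;e^{-a_ix^2/2}\,e^{\im\rho_i\xi x-\rho_iW_i\xi^2/2}.
\label{eq:doob}
\end{equation}
Let $X$ have density proportional to $p(x)e^{-\sum_ia_ix_i^2/2}$, and let $\chi$
be its characteristic function. Integrate
$e^{-\sum_ia_ix_i^2/2+\im\xi^\top x}$ against both sides of $p=p_E$. By
\eqref{eq:filter} and \eqref{eq:doob}, there is a constant $Z'>0$ with
\begin{equation}
Z'\chi(\xi)=
\E\Bigl[e^{-\sum_{i\in I_0}R_iX_i^2/2}\,e^{\im\sum_i\rho_i\xi_iX_i}\Bigr]\,
e^{-\sum_i\rho_iW_i\xi_i^2/2}.
\label{eq:char}
\end{equation}
Take $\xi$ supported on $I_0$, where $\rho_i=1$. Uniqueness of Fourier
transforms gives $e^{-\sum_{i\in I_0}R_iX_i^2/2}=Z'$ almost surely. Since $X$ has
a density, $R_i=0$ on $I_0$ and $Z'=1$. Equation \eqref{eq:char} becomes
\[
\chi(\xi)=\chi(\rho_1\xi_1,\dots,\rho_k\xi_k)\,e^{-\sum_i\rho_iW_i\xi_i^2/2}.
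\]
For $i\notin I_0$ we must have $\rho_i<1$. Otherwise $\chi$ would vanish on the
$i$th axis away from the origin, contradicting continuity at $0$. Iterating the
identity therefore gives
\[
\chi(\xi)=\chi(\xi_{I_0})\prod_{i\notin I_0}
\exp\Bigl\{-\frac{\rho_iW_i\xi_i^2}{2(1-\rho_i^2)}\Bigr\},
\]
where $\xi_{I_0}$ agrees with $\xi$ on $I_0$ and is zero elsewhere.

So the coordinates of $X$ outside $I_0$ are centred Gaussians, independent of
one another and of the rest. The density $p$ is obtained by multiplying by
$\prod_{i\notin I_0}e^{a_ix_i^2/2}$ and is integrable, so it has the same
property. Hence $k=d(p)\le|I_0|$. Every index lies in $I_0$, and $R=W=0$.

\paragraph{Proof of (b).}
The function $E\mapsto\max(\|W\|,\|I-A\|)$, with operator norms, is continuous
and positive on each Grassmannian of dimension less than $\dim E_0$. It is
therefore at least some $c\in(0,1)$ on all of them.

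Choose $J\ge k$ with $k/(J+1)<\varepsilon/2$, and unit vectors
$v_1,\dots,v_J\in\R^k$ of which any $k$ are linearly independent. By
compactness there is $b>0$ such that, for each unit $u$, at most $k-1$ of them
satisfy $|u^\top v_i|<b$. Put $v_0=0$ and
\[
p=\frac1{J+1}\sum_{i=0}^J\N(Mv_i,\sigma^2I),\qquad f=p/\varphi_I,
\]
with $M$ large and $\sigma\le1$ small. The resulting $\pi$ is a finite Gaussian
mixture, so it satisfies our standing assumptions. All estimates below are
uniform in $E$.

Suppose first that $\|W\|\ge c$, and let $u$ be a leading unit eigenvector of
$W$. Under $p_E$, the variable $u^\top t$ has density at most $c^{-1/2}$. Under
$p$, it lies within $\sqrt\sigma$ of one of $J+1$ fixed points with probability
at least $1-\sigma$. Thus
$\mathrm{TV}(p_E,p)\ge1-\sigma-2(J+1)\sqrt{\sigma/c}$. Fix $\sigma$ so that this
is at least $1-\varepsilon$.

Otherwise $\|I-A\|\ge c$. Let $u$ be a unit eigenvector for the least eigenvalue
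of $A$. If that eigenvalue is zero, then $u^\top t=0$ on the slice. If not,
\eqref{eq:filter} applies, and $Ru=\kappa u$ with $\kappa\ge c$. Put
$s_i=Mu^\top v_i$. On the slice, $t$ is again a Gaussian mixture. The weight of
component $i$ relative to component $0$ is
\[
\exp\{-\tfrac12M^2v_i^\top R(I+\sigma^2R)^{-1}v_i\}\le e^{-cs_i^2/4},
\]
because $\kappa/(1+\sigma^2\kappa)\ge c/2$. Within that component, $u^\top t$
has mean $s_i/(1+\sigma^2\kappa)$ and variance at most one. In either case,
since $s^2e^{-cs^2/4}\le4/c$,
\[
\E_{p_E}(u^\top t)^2\le1+4J/c+\|G^\top\Sigma G\|,
\]
which does not depend on $M$. As $M\to\infty$, the event $|u^\top t|\ge bM/2$
thus has $p_E$-probability tending to zero. Its $p$-probability is at least
$1-k/(J+1)-o(1)$. Taking $M$ large completes the proof.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:generic}}

Write $\pi$ as in \eqref{eq:ng} with $d=d(\pi)$. The component $\eta$ in
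\eqref{eq:decomp} is a linear function of $L^\top\theta$, so
Lemma~\ref{lem:cum}(a,b) gives $d(L^\top\theta)=d$. Put $B_0=[CL,\ \Sigma L]$.
The polynomial
\[
\Sigma\longmapsto
\det\begin{pmatrix}C-\Sigma&B_0\\B_0^\top&0\end{pmatrix}
\]
is nonzero exactly when $B_0$ has rank $2d$ and the form $C-\Sigma$ is
nondegenerate on $\ker B_0^\top$. It is not the zero polynomial. Indeed, in
coordinates with $C=I$ and $\spn L=\spn(e_1,\dots,e_d)$, both properties hold
for
$\Sigma=\bigl(\begin{smallmatrix}I_d&I_d/2\\I_d/2&I_d\end{smallmatrix}\bigr)
\oplus2I_{D-2d}$. They therefore hold for almost every $\Sigma$.

For such a $\Sigma$, choose $G_1$ with $k-d$ columns in $\ker B_0^\top$ such that
$G_1^\top(C-\Sigma)G_1$ is invertible. This is possible because
$D-2d\ge k-d$. Since $G_1^\top CL=0$, the matrix $G=[L,\ G_1]$ has rank $k$.

Let $E$ be exact for $G$. It is then exact for $L$, so it contains $\spn B_0$ by
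Theorem~\ref{thm:double}(a); for $d=0$ this is vacuous. It is also exact for
$G_1$, so Proposition~\ref{prop:balance} gives
\[
k-d=\rank\{G_1^\top(C_E-\Sigma_E)G_1\}\le\dim(G_1^\top E)\le\dim E-2d .
\]
Thus $\dim E\ge k+d$, which matches the upper bound.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:mix}}

For an equal mixture of $\N(0,C_1)$ and $\N(0,C_2)$, we have
$h(\xi)=\log\cosh\{\xi^\top(C_1-C_2)\xi/4\}$. Lemma~\ref{lem:cum}(b) gives
$d(\pi)=\rank(C_1-C_2)$, as claimed in both parts. Let $N$ be an orthonormal
basis of $E^\perp$. The slice $\pi_E$ is a mixture of the two restricted
Gaussians, with weights proportional to $\det(N^\top C_iN)^{-1/2}$.

(a) Let $T$ be the range of $P_T$. Take $\Sigma=2I$, and choose $G$ with
$P_TG\ne0$ and $\dim(T+\spn G)=\min(D,k+d)$. Then $p$ is an equal mixture of two
distinct centred Gaussians, and $p_E$ is a mixture of two centred Gaussians with
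the weights above. Distinct Gaussian laws are linearly independent, so
exactness forces $\det(I+N^\top P_TN)=1$. This means $T\subseteq E$.
Proposition~\ref{prop:balance} now applies with $C=I$, and gives
$G^\top NN^\top G=2G^\top NN^\top G$. Hence $\spn G\subseteq E$, and
$\dim E\ge\min(D,k+d)$. The reverse bound is the general upper bound, together
with the exactness of $\R^D$.

(b) Choose $U_1,U_2\subseteq\R^m$, each of dimension $2k$, such that
$E=U_1\oplus U_2$ contains the $2k$ columns of $G$ and $\Sigma G$. Both $C_i$
leave $E$ invariant, and both determinants above equal $2^{m-2k}$. So $\pi_E$ is
the posterior law of the orthogonal projection of $\theta$ onto $E$. Since
$\spn G\subseteq E$, we have $G^\top\theta_E\sim p$. Since
$\spn(\Sigma G)\subseteq E$, the completion adds nothing, by
\eqref{eq:zero}.\hfill$\square$

\end{document}
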